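# A Two-Term Local Expansion for Wyner Common Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—For weakly dependent variables, the Wyner common information is known to be at most the nuclear norm of the canonical dependence matrix, up to lower-order terms. That bound is the value of a restricted problem, in which every outcome of the auxiliary variable is only weakly informative. In this paper, we solve the unrestricted problem for arbitrary fixed marginals on finite alphabets. We determine the first-order term with a uniform quadratic remainder, and the second-order term in every direction. The first-order term is strictly below the nuclear norm in almost every direction once an alphabet has three letters. For square sources of full rank, the two agree exactly when, after relabeling, the marginals coincide and the dependence matrix is symmetric and negative semidefinite. We also obtain the first-order term of the exact common information, and extend the two-term expansion to any number of variables with interactions of any order.**

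## I. Introduction

For random variables $X$ and $Y$ on finite alphabets $\mathcal X$ and $\mathcal Y$, the Wyner common information [1]

$$C(X,Y)=\min_{X\leftrightarrow W\leftrightarrow Y} I(W;X,Y) \tag{1}$$

is the least information that an auxiliary variable must carry to explain their dependence. Witsenhausen [2] gave a dual description of (1) and evaluated it for some structured sources, and this duality was developed further in [3]. In general, computing (1) is NP-hard [4].

Near independence, Huang, Xu, Zheng, and Wornell [5, Theorem 7] (see also [6]) connected (1) to maximal correlation. They showed that if the canonical dependence matrix (CDM) $\tilde{\mathbf B}$ has nuclear norm at most $\epsilon$, then

$$C(X,Y)\le C_\epsilon(X,Y)=\|\tilde{\mathbf B}\|_*+o(\epsilon). \tag{2}$$

Here $C_\epsilon$ restricts (1) to auxiliary variables whose conditionals $P_{X|W}$ and $P_{Y|W}$ all approach the marginals. As noted in [5], this leaves out increasingly imbalanced distributions $P_W$. For $C(X,Y)$ itself, (2) is only an upper bound.

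In this paper, we determine the local behavior of $C(X,Y)$ itself. Write $P_{XY}=P_XP_Y(1+h)$. We show that

$$C(X,Y)=\Gamma(h)+O(\|\tilde{\mathbf B}\|_{\rm F}^2) \tag{3}$$

uniformly over all sources with the given marginals. The convex, positively homogeneous function $\Gamma$ is the least cost of building $h$ from two ingredients: the weak modes of [5], and rare outcomes of $W$ that are strongly informative. We then identify the $\epsilon^2$ coefficient along every ray $\epsilon h$, with no uniqueness or nondegeneracy assumption.

Moreover, we show that the inequality in (2) is typically strict at first order, and we classify the equality cases for square sources of full rank. We deduce that, near independence, the exact common information [7] exceeds $C(X,Y)$ by an optimal transport term and is asymptotically at most twice as large. Finally, we prove the expansion for any number of variables. The multivariate result of [5] is an upper bound for distributions with only pairwise interactions.

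Several ideas have precedents. Rare, strongly informative symbols govern capacity per unit cost [8]. They also explain why the strong data processing constant can exceed the squared maximal correlation [9]. The split into weak modes and rare outcomes is modeled on the Lévy–Khintchine decomposition, and our dual formula for $\Gamma$ is a homogeneous version of the duality in [2], [3].

## II. Preliminaries and Definitions

Logarithms are natural, and each alphabet has at least two letters. The marginals are strictly positive and fixed unless stated otherwise, and constants may depend on them.

### A. Dependence Functions and SVD

Let $P_0=P_XP_Y$. Let $\mathcal F_X$ and $\mathcal F_Y$ be the spaces of zero-mean functions of $X$ and of $Y$, with their $L^2$ norms. Write $(f\otimes g)(x,y)=f(x)g(y)$, and equip $\mathcal H=\mathcal F_X\otimes\mathcal F_Y$ with the inner product $\langle h,k\rangle=\mathbb E_{P_0}[hk]$.

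**Definition 1 (Admissible dependence function).** *A function $h\in\mathcal H$ is admissible if $h\ge-1$. In this case, $C(h)$ denotes the common information of $P_0(1+h)$, and $I(h)\triangleq D(P_0(1+h)\|P_0)$.*

The admissible functions parametrize the couplings of $P_X$ and $P_Y$, and they form a neighborhood of $0$ in $\mathcal H$. The CDM has entries $\sqrt{P_0(x,y)}\,h(x,y)$, and its SVD gives

$$h=\sum_{i=1}^r\sigma_i\,f_i^*\otimes g_i^*,\qquad \sigma_1\ge\dots\ge\sigma_r>0, \tag{4}$$

with orthonormal $f_i^*\in\mathcal F_X$ and orthonormal $g_i^*\in\mathcal F_Y$. Thus $\|h\|=\|\tilde{\mathbf B}\|_{\rm F}$, and we write $\|h\|_*=\sum_i\sigma_i=\|\tilde{\mathbf B}\|_*$. The $\chi^2$ bound on divergence and Taylor's formula give

$$0\le I(h)\le\|h\|^2,\qquad I(\epsilon h)=\tfrac12\epsilon^2\|h\|^2+o(\epsilon^2). \tag{5}$$

### B. The Representation of Auxiliary Variables

Let $\mathcal E=\mathcal F_X\times\mathcal F_Y$, with $\|z\|^2=\|f\|^2+\|g\|^2$ for $z=(f,g)$. Let $\mathcal Z=\{z\in\mathcal E: f\ge-1,\ g\ge-1\}$. With $\eta(s)=(1+s)\log(1+s)-s$, define

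$$L(z)=\mathbb E[\eta(f(X))]+\mathbb E[\eta(g(Y))],\qquad M(z)=f\otimes g. \tag{6}$$

Thus $L(z)=D(P_X(1+f)\|P_X)+D(P_Y(1+g)\|P_Y)$. These objects have the following properties.

- **(P1)** $\mathcal Z$ is compact and convex, with $0$ in its interior. $L$ is continuous on $\mathcal Z$ and smooth near $0$, with $L(z)=\frac12\|z\|^2+O(\|z\|^3)$. By Pinsker's inequality, $L(z)\ge c\|z\|^2$ on $\mathcal Z$ for some $c>0$.
- **(P2)** $M:\mathcal E\to\mathcal H$ is a polynomial map with no constant or linear term.

Let $M_2$ denote the quadratic part of $M$. Here $M_2=M$, but the two differ in Section V.

**Proposition 2** (cf. [2])**.** *For admissible $h$,*

$$G(h)\triangleq C(h)+I(h)=\min\big\{\mathbb E[L(Z)]:\ \mathbb E[Z]=0,\ \mathbb E[M(Z)]=h\big\}, \tag{7}$$

*where $Z$ takes values in $\mathcal Z$. Some minimizer takes at most $N=\dim\mathcal E+\dim\mathcal H+2$ values. The function $G$ is convex, and $0\le G\le H(P_0)$. Moreover, $\mathbb E[M(Z)]$ is admissible for every zero-mean $Z$.*

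*Proof.* Given $X\leftrightarrow W\leftrightarrow Y$, write $P_{X|W}=P_X(1+f_W)$ and $P_{Y|W}=P_Y(1+g_W)$, and set $Z=(f_W,g_W)$. Every $Z$ arises in this way. The resulting mixture is $P_0(1+\mathbb E[f_W]+\mathbb E[g_W]+\mathbb E[M(Z)])$, with expectations over $W$. This gives the constraints and the last claim.

For feasible $Z$, conditional independence gives $\mathbb E[L(Z)]=I(W;X)+I(W;Y)=I(W;X,Y)+I(h)$. Attainment and the bound $N$ follow from Carathéodory's theorem, applied to the compact set $\{(z,M(z),L(z)):z\in\mathcal Z\}$. Mixing feasible variables gives convexity, and $W=(X,Y)$ gives the upper bound. ∎

## III. The Unrestricted Common Information Problem

The proofs in this section use only (5), (P1), (P2), and Proposition 2.

**Definition 3 (Tangent configuration).** *A tangent configuration for $h\in\mathcal H$ is a finite list of jumps $(\mu_i,z_i)$, with $\mu_i>0$ and $z_i\in\mathcal Z\setminus\{0\}$, and modes $u_j\in\mathcal E$, such that*

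$$\sum_i\mu_iM(z_i)+\sum_jM_2(u_j)=h. \tag{8}$$

*Its cost is $\sum_i\mu_iL(z_i)+\frac12\sum_j\|u_j\|^2$. We let $\Gamma(h)$ be the infimum of the costs, and call a configuration optimal if it attains $\Gamma(h)$.*

For the source $\epsilon h$, a jump represents an outcome $Z=z_i$ of probability $\epsilon\mu_i$. A mode represents a fluctuation of $Z$ of order $\sqrt\epsilon$. For the dual description, define

$$F_\lambda(z)=L(z)-\langle\lambda,M(z)\rangle,\qquad \Lambda=\{\lambda\in\mathcal H: F_\lambda\ge0\text{ on }\mathcal Z\}. \tag{9}$$

**Lemma 4.** *The set $\Lambda$ is compact and convex, with $0$ in its interior, and*

$$\Gamma(h)=\max_{\lambda\in\Lambda}\langle\lambda,h\rangle. \tag{10}$$

*Every $h$ has an optimal configuration with at most $\dim\mathcal H+1$ terms. For admissible $h$, we have $\Gamma(h)\le G(h)$.*

*Proof.* The nonzero values of a minimizer in (7), weighted by their probabilities, form a configuration of jumps. Hence $\Gamma\le G$.

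By (P1) and (P2), the set $\{M(z)/L(z):z\in\mathcal Z\setminus\{0\}\}$ is bounded, and its closure $\mathcal A$ is obtained by adding $\{2M_2(u):\|u\|=1\}$. Therefore $\Gamma$ is the gauge of the compact convex set $\mathcal B=\operatorname{conv}(\mathcal A\cup\{0\})$. Since $\Gamma\le H(P_0)$ near $0$, the origin is interior to $\mathcal B$. The polar of $\mathcal B$ is $\Lambda$. The remaining claims follow from the bipolar theorem and Carathéodory's theorem. ∎

In particular, $\Gamma$ is Lipschitz, and $\Gamma(h)$ lies between two positive multiples of $\|h\|$. Let $\Lambda(h)$ be the set of maximizers in (10). The directional derivative formula for support functions [10, §23] reads

$$\Gamma(h+\epsilon k)=\Gamma(h)+\epsilon\max_{\lambda\in\Lambda(h)}\langle\lambda,k\rangle+o(\epsilon),\qquad\epsilon\downarrow0. \tag{11}$$

To describe the second-order term, let $F_{\lambda,n}$ be the homogeneous part of degree $n$ in the Taylor expansion of $F_\lambda$ at $0$. The coefficient of $t^4$ in $F_\lambda(tu+t^2v)$ is

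$$Q_\lambda(u,v)=F_{\lambda,2}(v)+\nabla F_{\lambda,3}(u)\cdot v+F_{\lambda,4}(u). \tag{12}$$

For two variables, with $u=(f,g)$ and $v=(\tilde f,\tilde g)$, this is

$$Q_\lambda(u,v)=\tfrac12\|v\|^2-\langle\lambda,\tilde f\otimes\tilde g\rangle-\tfrac12\mathbb E[f^2\tilde f+g^2\tilde g]+\tfrac1{12}\mathbb E[f^4+g^4].$$

For $\lambda\in\Lambda$, the quadratic form $F_{\lambda,2}$ is positive semidefinite. Since $F_\lambda(tu+t^2v)\ge0$ for small $t$ of either sign,

$$F_{\lambda,2}(u)=0\ \Longrightarrow\ F_{\lambda,3}(u)=0\ \text{ and }\ Q_\lambda(u,v)\ge0\text{ for all }v. \tag{13}$$

The cost of a configuration exceeds $\langle\lambda,h\rangle$ by $\sum_i\mu_iF_\lambda(z_i)+\sum_jF_{\lambda,2}(u_j)$. Hence every optimal configuration satisfies

$$F_{\lambda,2}(u_j)=0\quad\text{for all }j\text{ and all }\lambda\in\Lambda(h). \tag{14}$$

**Definition 5 (Second-order coefficient).** *Consider an optimal configuration with at least one mode, where zero modes are allowed. A completion assigns to each mode a probability $p_j>0$ and a drift $v_j\in\mathcal E$, such that $\sum_jp_j=1$ and $\sum_i\mu_iz_i+\sum_jv_j=0$. We define*

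$$\Gamma_2(h)=\inf\ \max_{\lambda\in\Lambda(h)}\ \sum_j\frac{Q_\lambda(u_j,v_j)}{p_j}, \tag{15}$$

*where the infimum is over optimal configurations for $h$ and their completions.*

By (13) and (14), $0\le\Gamma_2(h)<\infty$. Our main result is the following.

**Theorem 6.** *(a) There is a constant $A$, depending only on the marginals, such that every admissible $h$ satisfies*

$$\Gamma(h)\le C(h)+I(h)\le\Gamma(h)+A\|h\|^2. \tag{16}$$

*In particular, (3) holds.*

*(b) For every $h\in\mathcal H$, as $\epsilon\downarrow0$,*

$$C(\epsilon h)=\epsilon\,\Gamma(h)+\epsilon^2\Big(\Gamma_2(h)-\tfrac12\|h\|^2\Big)+o(\epsilon^2). \tag{17}$$

*Proof.* Write $\Phi=(M,L)$.

**Step 1: Realizing a single term.** Consider one jump or mode, with cost $\delta$ and contribution $k$ to (8). We claim that, for all sufficiently small $\delta$, there is a zero-mean $Z$ in $\mathcal Z$ with

$$\mathbb E[\Phi(Z)]=(k,\delta)+O(\delta^2), \tag{18}$$

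uniformly over the choice of the term. Fix $r_0>0$ such that the ball of radius $3r_0$ lies in $\mathcal Z$ and $\Phi$ is smooth on it.

For a mode $u$, take $Z=\pm u$ with equal probabilities. The cubic terms cancel, which gives (18).

For a jump $(\mu,z)$ with $\|z\|\ge r_0$, we have $\mu=O(\delta)$. Take $Z=z$ with probability $\mu$, and $Z=-\mu z/(1-\mu)$ otherwise. The second value contributes $O(\mu^2)$, which gives (18).

For a jump with $z=\rho e$, $\|e\|=1$, and $0<\rho<r_0$, put $s=\mu\rho^2=O(\delta)$. The roots of $t(t-\rho)=s$ have opposite signs, and they lie in $[-2r_0,2r_0]$ for small $\delta$. Let $S$ be the zero-mean variable supported on these roots. Since $S(S-\rho)=s$,

$$\mathbb E[S^2]=s,\qquad\mathbb E[S^2(S-\rho)]=0,\qquad\mathbb E[S^2(S-\rho)^2]=s^2.$$

The function $\varphi(t)=\Phi(te)/t^2=\int_0^1(1-\xi)\nabla^2\Phi(\xi te)[e,e]\,d\xi$ has a bounded second derivative on $[-2r_0,2r_0]$, uniformly in $e$. Taking $Z=Se$ and expanding $\varphi$ about $\rho$ gives

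$$\mathbb E[\Phi(Z)]=\mathbb E[S^2\varphi(S)]=s\varphi(\rho)+O(s^2)=\mu\Phi(z)+O(\delta^2).$$

This proves the claim.

**Step 2: Proof of (a).** The lower bound is in Lemma 4. Since $G\le H(P_0)$, it suffices to prove the upper bound for small $h\ne0$.

Take an optimal configuration with $m\le\dim\mathcal H+1$ terms. Multiply each weight by $m$ and each mode by $\sqrt m$. Apply Step 1 to each term, and mix the $m$ resulting variables uniformly. This gives a zero-mean $Z$ with

$$h'\triangleq\mathbb E[M(Z)]=h+O(\|h\|^2),\qquad G(h')\le\mathbb E[L(Z)]=\Gamma(h)+O(\|h\|^2).$$

We remove the discrepancy between $h'$ and $h$ by a mixture decomposition, a device also used in [7], [11]. Choose $\theta=A'\|h\|^2$, with the constant $A'$ large enough that $\|h-h'\|_\infty\le\theta/2$. For small $h$, we have $\theta<1$, and $h''=h'+(h-h')/\theta$ is admissible. Since $h=(1-\theta)h'+\theta h''$, convexity gives

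$$G(h)\le G(h')+\theta H(P_0)\le\Gamma(h)+O(\|h\|^2).$$

**Step 3: The upper bound in (b).** Fix $h$, and let

$$R(\epsilon)=\big(G(\epsilon h)-\epsilon\Gamma(h)\big)/\epsilon^2.$$

By (5), it suffices to show that $R(\epsilon)\to\Gamma_2(h)$.

Fix a completed optimal configuration. Put $q_j=p_j(1-\epsilon\sum_i\mu_i)$ and $t_j=\sqrt{\epsilon/q_j}$. Let $Z_\epsilon$ equal $z_i$ with probability $\epsilon\mu_i$, and each of $\pm t_ju_j+t_j^2v_j$ with probability $q_j/2$. For small $\epsilon$, this variable takes values in $\mathcal Z$, and its mean is exactly zero. Odd powers of $t_j$ cancel, so for some $k\in\mathcal H$ and $\ell\in\mathbb R$,

$$h_\epsilon\triangleq\mathbb E[M(Z_\epsilon)]=\epsilon h+\epsilon^2k+O(\epsilon^3),\qquad\mathbb E[L(Z_\epsilon)]=\epsilon\Gamma(h)+\epsilon^2\ell+O(\epsilon^3).$$

By (12), $\ell-\langle\lambda,k\rangle=\sum_jQ_\lambda(u_j,v_j)/p_j$ for every $\lambda$.

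Fix $\theta\in(0,1)$, and define $h'_\epsilon$ by $\epsilon h=(1-\theta)h_\epsilon+\theta h'_\epsilon$. Then $h'_\epsilon=\epsilon h-\frac{1-\theta}\theta\epsilon^2k+O(\epsilon^3)$ is admissible for small $\epsilon$. By part (a) and (11),

$$G(h'_\epsilon)\le\epsilon\Gamma(h)+\tfrac{1-\theta}\theta\epsilon^2\max_{\lambda\in\Lambda(h)}\langle\lambda,-k\rangle+A\epsilon^2\|h\|^2+o(\epsilon^2).$$

Convexity of $G$ now yields

$$\limsup_{\epsilon\downarrow0}R(\epsilon)\le(1-\theta)\max_{\lambda\in\Lambda(h)}\big(\ell-\langle\lambda,k\rangle\big)+\theta A\|h\|^2.$$

Letting $\theta\to0$ and taking the infimum in (15) gives $\limsup R(\epsilon)\le\Gamma_2(h)$.

**Step 4: The lower bound in (b).** Let $\mathcal N$ be the intersection of the kernels of the forms $F_{\lambda,2}$ over $\lambda\in\Lambda(h)$. Finitely many of these kernels already have intersection $\mathcal N$. Averaging the corresponding $\lambda$ gives $\lambda_0\in\Lambda(h)$ with $\ker F_{\lambda_0,2}=\mathcal N$.

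Write $z=a+b$ with $a\in\mathcal N$ and $b\perp\mathcal N$. For $\lambda\in\Lambda(h)$, we have $F_{\lambda,2}(z)=F_{\lambda,2}(b)$, and $F_{\lambda,3}(a)=0$ by (13). Taylor's formula, together with $\|a\|^3\|b\|\le\|a\|(\|a\|^4+\|b\|^2)$, gives

$$F_\lambda(z)=Q_\lambda(a,b)+O\big(\|z\|(\|a\|^4+\|b\|^2)\big). \tag{19}$$

The form $F_{\lambda_0,2}$ is positive definite on $\mathcal N^\perp$, and the middle term of $Q_{\lambda_0}(a,b)$ is $O(\|a\|^2\|b\|)$. Hence, for small $z$,

$$\|b\|^2=O\big(F_{\lambda_0}(z)+\|a\|^4\big). \tag{20}$$

Choose a sequence $\epsilon\to0$ along which $R(\epsilon)\to\gamma\triangleq\liminf R(\epsilon)$, which is finite by (a). Let a minimizer of (7) for $\epsilon h$ take the values $z_w=a_w+b_w$ with probabilities $p_w>0$, for $w=1,\dots,N$. Repeated values are allowed, and the dependence on $\epsilon$ is suppressed. With $\nu_w=p_w/\epsilon$, we have

$$\sum_w\nu_w\|z_w\|^2=O(1),\qquad\sum_w\frac{\nu_w^2F_\lambda(z_w)}{p_w}=R(\epsilon)\quad\text{for all }\lambda\in\Lambda(h). \tag{21}$$

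All summands are nonnegative. Passing to subsequences as needed, assume that $z_w\to\bar z_w$ and $p_w\to\bar p_w$. Let $J=\{w:\bar z_w=0\}$.

For $w\notin J$, (21) shows that $\nu_w$ is bounded, so we may assume that $\nu_w\to\mu_w$. In particular, $\sum_{w\in J}\bar p_w=1$.

For $w\in J$, (21) shows that $\sqrt{\nu_w}\,a_w$ and $\nu_w^2F_{\lambda_0}(z_w)$ are bounded. By (20), so is $\nu_wb_w$. We may therefore assume that

$$\sqrt{\nu_w}\,a_w\to u_w,\qquad\nu_wb_w\to v_w.$$

Since $\nu_w\|b_w\|^2=\|\nu_wb_w\|\,\|b_w\|\to0$, we also have $\sqrt{\nu_w}\,z_w\to u_w$. Hence $\nu_w\Phi(z_w)\to(M_2(u_w),\frac12\|u_w\|^2)$.

By (a), $\sum_w\nu_w\Phi(z_w)\to(h,\Gamma(h))$. Thus the jumps $(\mu_w,\bar z_w)$ with $\mu_w>0$ and the modes $u_w$ form an optimal configuration.

For $w\in J$ and $\lambda\in\Lambda(h)$, the identity $Q_\lambda(\sqrt\nu\,a,\nu b)=\nu^2Q_\lambda(a,b)$ and (19) give $\nu_w^2F_\lambda(z_w)\to Q_\lambda(u_w,v_w)$. It follows from (21) that

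$$\sum_{w\in J:\ \bar p_w>0}\frac{Q_\lambda(u_w,v_w)}{\bar p_w}\le\gamma,\qquad Q_\lambda(u_w,v_w)=0\ \text{ if }\bar p_w=0. \tag{22}$$

It remains to obtain a completion. Projecting $\sum_w\nu_wz_w=0$ onto $\mathcal N^\perp$ and taking limits shows that

$$v_0\triangleq-\sum_{w\notin J}\mu_w\bar z_w-\sum_{w\in J}v_w\in\mathcal N.$$

Add the mode $u_0=0$, with drift $v_0$ and $\bar p_0=0$. It satisfies $Q_\lambda(0,v_0)=F_{\lambda,2}(v_0)=0$. For $\theta\in(0,1)$, assign to the modes the probabilities $(1-\theta)\bar p_w+\theta/(|J|+1)$. This is a completion, and (22) gives $\Gamma_2(h)\le\gamma/(1-\theta)$. Letting $\theta\to0$ finishes the proof. ∎

## IV. The Relationship to the Nuclear Norm

With modes alone, the least cost in Definition 3 is $\|h\|_*$ [5, Lemma 6], attained by $u_i=\sqrt{\sigma_i}(f_i^*,g_i^*)$. We now examine when jumps lower this cost. Define

$$\tau(h)=\max_\pi\mathbb E_\pi[-h],\qquad\kappa(q)=\frac{2q(1-q)}{1-2q}\log\frac{1-q}q,$$

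where $\pi$ ranges over the couplings of $P_X$ and $P_Y$, and $\kappa(1/2)=1$. Put $\kappa_X=\kappa(\min_xP_X(x))$, and define $\kappa_Y$ likewise. We use the following known bound on the binary divergence [12]:

$$D_{\rm b}(s\|q)\ge\frac{\kappa(q)}{2q(1-q)}(s-q)^2,\qquad s\in[0,1],\ q\in(0,1). \tag{23}$$

**Lemma 7.** *(a) For all $a,b\ge-1$, we have $\eta(a)+\eta(b)+ab\ge0$.*

*(b) For $f\in\mathcal F_X$ with $f\ge-1$, we have $\mathbb E[\eta(f)]\ge\frac12\kappa_X\|f\|^2$.*

*Proof.* (a) The minimum over $a$ occurs at $1+a=e^{-b}$ and equals $\psi(b)=\eta(b)+1-b-e^{-b}$. We have $\psi(0)=\psi'(0)=0$ and $\psi''(b)=(1+b)^{-1}-e^{-b}\ge0$.

(b) Let $f$ minimize the difference of the two sides. Since $\eta'(s)\to-\infty$ as $s\downarrow-1$, we have $f>-1$. The Lagrange condition says that $\log(1+f(x))-\kappa_Xf(x)$ is constant in $x$. By strict concavity, either $f=0$ or $f$ takes exactly two values.

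In the latter case, let $q$ and $s$ be the probabilities of one level set under $P_X$ and $P_X(1+f)$. Then $\mathbb E[\eta(f)]=D_{\rm b}(s\|q)$ and $\|f\|^2=(s-q)^2/(q(1-q))$. With $t=\log\frac{1-q}q$, we have $\kappa(q)=t/\sinh t$, which decreases in $|t|$. Hence $\kappa(q)\ge\kappa_X$, and (23) applies. ∎

**Theorem 8.** *Let $h\in\mathcal H$ have the decomposition (4).*

*(a) We have $\max\{\tau(h),\sqrt{\kappa_X\kappa_Y}\,\|h\|_*\}\le\Gamma(h)\le\|h\|_*$.*

*(b) If $\Gamma(h)=\|h\|_*$, then $\mathbb E[f_i^*f_j^*f_l^*]=-\mathbb E[g_i^*g_j^*g_l^*]$ for all $i,j,l\le r$.*

*(c) Suppose $|\mathcal X|=|\mathcal Y|=r+1$. Then $\Gamma(h)=\|h\|_*$ if and only if $\mathcal Y$ can be identified with $\mathcal X$ so that $P_X=P_Y$ and $\tilde{\mathbf B}$ is symmetric and negative semidefinite.*

*(d) If either alphabet has at least three letters, then $\Gamma(h)<\|h\|_*$ outside a closed subset of $\mathcal H$ of Lebesgue measure zero.*

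*Proof.* (a) The upper bound was noted above. For a coupling $\pi=P_0(1+k)$, Lemma 7(a) gives

$$F_{-k}(f,g)=\mathbb E_\pi[\eta(f)+\eta(g)+fg]\ge0.$$

Thus $-k\in\Lambda$, and $\Gamma(h)\ge\langle-k,h\rangle=\mathbb E_\pi[-h]$. Next, Lemma 7(b) gives $L(f,g)\ge\sqrt{\kappa_X\kappa_Y}\,\|f\|\|g\|$. Hence $\sqrt{\kappa_X\kappa_Y}\sum_if_i^*\otimes g_i^*\in\Lambda$, which gives the other lower bound.

(b) The modes $\sqrt{\sigma_i}(f_i^*,g_i^*)$ form an optimal configuration. Take $\lambda\in\Lambda(h)$. By (14), their span lies in the kernel of $F_{\lambda,2}$. By (13), the cubic form $F_{\lambda,3}(f,g)=-\frac16\mathbb E[f^3+g^3]$ vanishes on this span. Polarization gives the claim.

(c) Suppose equality holds. Define a linear map $U$ by $U1=1$ and $Uf_i^*=-g_i^*$. It is an isometry of $L^2(P_X)$ onto $L^2(P_Y)$. By (b) and orthonormality, it preserves $\mathbb E[abc]$ for all functions $a,b,c$. Therefore

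$$\mathbb E[U(ab)\,Uc]=\mathbb E[abc]=\mathbb E[Ua\,Ub\,Uc]$$

for all $c$, so $U(ab)=Ua\,Ub$. It follows that $U$ sends the $r+1$ indicators of letters to indicators of disjoint nonempty sets, which must be singletons. Since $U$ preserves means, it is a relabeling that preserves probabilities. After this relabeling, $h=-\sum_i\sigma_if_i^*\otimes f_i^*$, as required.

Conversely, if $P_X=P_Y$ and $\tilde{\mathbf B}$ is symmetric and negative semidefinite, then $h$ has this form. The coupling $X=Y$ gives $\tau(h)\ge\sum_i\sigma_i$, and (a) gives equality.

(d) Suppose $|\mathcal X|\ge3$. The equality set is closed by continuity. Draw $h$ from the standard Gaussian law on $\mathcal H$. Almost surely $\sigma_1$ is simple, and we choose the common sign of $(f_1^*,g_1^*)$ at random. By orthogonal invariance, $f_1^*$ and $g_1^*$ are independent and uniform on their unit spheres.

The function $f\mapsto\mathbb E[f^3]$ is odd, and it is nonzero at the centered indicator of a least likely letter. It is therefore a nonconstant analytic function on the connected unit sphere of $\mathcal F_X$, and its level sets have measure zero. Hence the condition in (b) with $i=j=l=1$ fails almost surely. ∎

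For an illustration, take uniform marginals on $K\ge3$ letters and $h_K(x,y)=K\mathbb 1_{x=y}-1$, so that $\|h_K\|_*=\|h_K\|^2=K-1$. Use the $K$ jumps $(f_w,f_w)$ with

$$f_w(x)=\frac{K-2}{K-1}(K\mathbb 1_{x=w}-1),\qquad\mu_w=\frac{(K-1)^2}{K(K-2)^2}.$$

They satisfy (8), and $\mathbb E[\eta(f_w)]=\frac{K-2}K\log(K-1)$. Their cost is thus $\kappa(1/K)\|h_K\|_*$, which meets the lower bound in Theorem 8(a). The jumps sum to zero, so a single zero mode with zero drift gives $\Gamma_2(h_K)=0$. Using Theorem 8(c) for $-h_K$, we obtain

$$C(\epsilon h_K)=\frac{2(K-1)^2\log(K-1)}{K(K-2)}\,\epsilon-\frac{K-1}2\epsilon^2+o(\epsilon^2),\qquad C(-\epsilon h_K)=(K-1)\epsilon+O(\epsilon^2).$$

These two sources have the same marginals and singular values, yet their leading terms differ by a factor of order $K/\log K$. The example also shows that the order of the remainder in (3) cannot be improved in general. Explicit evaluations for symmetric sources go back to [1], [2], and we claim no novelty for these particular values.

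The next result explains why $\Gamma$ is given by an optimization: as the marginals vary, it encodes the common information of every finite source.

**Proposition 9.** *Let $P_{XY}$ be any finite source with positive marginals. Add a letter $\circ$ to each alphabet, and put $P_X^\delta=(1-\delta)\mathbb 1_\circ+\delta P_X$ and $P_Y^\delta=(1-\delta)\mathbb 1_\circ+\delta P_Y$. Define $h^\delta$ by*

$$P_X^\delta P_Y^\delta\,h^\delta=P_{XY}-P_XP_Y^\delta-P_X^\delta P_Y+P_X^\delta P_Y^\delta.$$

*Then, with $\Gamma$ computed for the marginals $P_X^\delta$ and $P_Y^\delta$,*

$$\lim_{\delta\downarrow0}\big[\Gamma(h^\delta)-2\log(1/\delta)\big]=C(X,Y)+I(X;Y).$$

*Proof.* Let $G$ denote the right side, and let $\ell=\log(1/\delta)$. Take a minimizer $W$ of (1). Use the pairs $(P_{X|W=w},P_{Y|W=w})$ as jumps relative to the new marginals, with weights $P_W(w)$. This is a configuration for $h^\delta$ of cost $2\ell+G$.

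For the converse, fix $\gamma>0$. The lower convex envelope of $pq\mapsto D(p\|P_X)+D(q\|P_Y)$ is lower semicontinuous and equals $G$ at $P_{XY}$. Hence, as in [2], [3], there is $\beta:\mathcal X\times\mathcal Y\to\mathbb R$ with

$$\mathbb E_{pq}[\beta]\le D(p\|P_X)+D(q\|P_Y)-\gamma\ \text{ for all }p,q,\qquad\mathbb E_{P_{XY}}[\beta]\ge G-2\gamma.$$

Extend $2\ell+\beta$ by zero to the enlarged alphabets, and let $\lambda$ be its orthogonal projection onto the new space $\mathcal H$. We claim that $\lambda\in\Lambda$ for small $\delta$.

Write arbitrary distributions on the enlarged alphabets as $(1-s)\mathbb 1_\circ+sp$ and $(1-t)\mathbb 1_\circ+tq$. Their divergences from the new marginals are $D_1=D_{\rm b}(s\|\delta)+sD(p\|P_X)$ and $D_2=D_{\rm b}(t\|\delta)+tD(q\|P_Y)$. We must show that

$$V\triangleq\sum_{x,y}\big(2\ell+\beta(x,y)\big)(sp-\delta P_X)(x)\,(tq-\delta P_Y)(y)\le D_1+D_2.$$

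Since divergence dominates squared Hellinger distance, Cauchy–Schwarz gives $\|sp-\delta P_X\|_1^2\le2(s+\delta)D_1$, and similarly for $Y$. If $\min\{s,t\}\le\sqrt\delta$, then $V\le O(\ell\delta^{1/4})\sqrt{D_1D_2}$, which suffices. Otherwise,

$$V\le st\big[2\ell+D(p\|P_X)+D(q\|P_Y)-\gamma+O(\ell\sqrt\delta)\big].$$

In this case, (23) gives $D_{\rm b}(s\|\delta)+D_{\rm b}(t\|\delta)\ge(\ell-o(1))(s^2+t^2)\ge(2\ell-o(1))st$, uniformly in $s$ and $t$. This proves the claim.

Finally, $\Gamma(h^\delta)\ge\langle\lambda,h^\delta\rangle\ge2\ell+G-2\gamma-O(\ell\delta)$, and $\gamma$ was arbitrary. ∎

The quantity $\tau(h)$ also has an operational meaning. The exact common information [7] is $C_{\rm ex}=\lim_n\frac1n\min H(W)$, where the minimum is over $X^n\leftrightarrow W\leftrightarrow Y^n$ with $(X^n,Y^n)$ i.i.d. from $P_{XY}$. For distributions $p,q$, let $T(p,q)$ be the maximum of $\mathbb E_\pi[-\log P_{XY}]$ over their couplings $\pi$. For $W$ feasible in (1), and any $W'$ coupled with $W$ and having the same law, put

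$$\Psi(W,W')=\mathbb E\big[T\big(P_{X|W}(\cdot|W),P_{Y|W}(\cdot|W')\big)\big]-H(X,Y|W).$$

Yu and Tan [11, Theorem 2] proved that

$$\inf_{W,W'}\Psi(W,W')\le C_{\rm ex}\le\inf_W\Psi(W,W). \tag{24}$$

Yu [13] recently showed that the upper bound is always tight, but (24) is enough here.

**Corollary 10.** *Uniformly as $h\to0$,*

$$C_{\rm ex}(h)=\Gamma(h)+\tau(h)+O(\|h\|^{3/2}).$$

*Consequently, there is $c>0$ such that $1+c\le C_{\rm ex}(h)/C(h)\le2+O(\|h\|^{1/2})$ for all sufficiently small $h\ne0$.*

*Proof.* Let $\epsilon=\|h\|$ and $s=(\mathbb E[L(Z)])^{1/2}$, where $Z$ corresponds to $W$. Since $\log P_{XY}=\log P_X+\log P_Y+h+O(\epsilon^2)$,

$$\Psi(W,W')=s^2+\mathbb E\big[\max_\pi\mathbb E_\pi[-h]\big]+O(\epsilon^2),$$

where $\pi$ couples the two conditionals. By gluing maximal couplings, a coupling can be given new marginals while moving in total variation by at most the sum of the marginal distances. Hence the middle term is $\tau(h)+O(\epsilon\,\mathbb E\|Z\|)=\tau(h)+O(\epsilon s)$.

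The least feasible $s$ is $\sqrt{G(h)}$, which has order $\sqrt\epsilon$. For any constant $A'$ and small $\epsilon$, the function $s^2-A'\epsilon s$ is increasing beyond this value. Thus both bounds in (24) equal $G(h)+\tau(h)+O(\epsilon^{3/2})$, and Theorem 6(a) gives the expansion.

The ratio bounds follow from $\|h\|^2/\|h\|_\infty\le\tau(h)\le\Gamma(h)$. The first inequality uses the coupling $P_0(1-h/\|h\|_\infty)$. ∎

The factor $2$ is approached in the equality cases of Theorem 8(c), where $\tau(h)=\Gamma(h)$.

## V. The Local Expansion for Multiple Random Variables

The common information of $X^d=(X_1,\dots,X_d)$ is the minimum of $I(W;X^d)$ over all $W$ that make the coordinates conditionally independent [14]. Let $P_0=\prod_iP_{X_i}$ be strictly positive, and let

$$\mathcal H=\{h:\mathbb E_{P_0}[h\,|\,X_i]=0\text{ for every }i\}.$$

Every distribution with these marginals is $P_0(1+h)$ for some $h\in\mathcal H$ with $h\ge-1$. Define $C(h)$ and $I(h)$ as in Definition 1. Let $\mathcal E=\prod_i\mathcal F_{X_i}$ and $\mathcal Z=\{(f_1,\dots,f_d)\in\mathcal E:f_i\ge-1\text{ for all }i\}$, and replace (6) by

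$$L(z)=\sum_{i=1}^d\mathbb E[\eta(f_i(X_i))],\qquad M(z)=\prod_{i=1}^d(1+f_i)-1-\sum_{i=1}^df_i. \tag{25}$$

Now $M_2(z)=\sum_{i<j}f_if_j$. Define $\Gamma$ and $\Gamma_2$ by Definitions 3 and 5, with $Q_\lambda$ given by (12).

**Theorem 11.** *For every $d\ge2$, the bounds (16) hold for all admissible $h$, and the expansion (17) holds for all $h\in\mathcal H$.*

*Proof.* Properties (P1), (P2), and (5) hold as before. The mixture associated with $Z=(f_{1,W},\dots,f_{d,W})$ is $P_0(1+\sum_i\mathbb E[f_{i,W}]+\mathbb E[M(Z)])$. For feasible $Z$, conditional independence gives

$$\mathbb E[L(Z)]=\sum_iI(W;X_i)=I(W;X^d)+I(h).$$

Thus Proposition 2 holds with the same proof, using $W=X^d$ for the upper bound. These are the only facts used in Section III. ∎

Modes generate only pairwise interactions, and minimizing over modes alone gives the program [5, Eq. (42)] with unrestricted auxiliary alphabet. Any higher-order interaction requires jumps. The following result treats both situations for binary variables.

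**Proposition 12.** *Let each $X_i$ be uniform on $\{\pm1\}$.*

*(a) If $h$ is a sum of pairwise terms, then modes alone attain $\Gamma(h)$. Hence the upper bound of [5, Proposition 11] is tight to first order for these marginals.*

*(b) If $h=x_1\cdots x_d$ with $d\ge3$, then*

$$C(\epsilon h)=\gamma_d\,\epsilon-\tfrac12\epsilon^2+o(\epsilon^2),\qquad\gamma_d=\min_{0<t\le1}\frac{d\,[\eta(t)+\eta(-t)]}{2t^d}.$$

*Proof.* (a) In an optimal configuration, replace each jump $(\mu,z)$ by the mode $\sqrt\mu\,z$. Projecting (8) onto the pairwise terms shows that the constraint still holds. The cost does not increase, because $L(z)\ge\frac12\|z\|^2$ by Lemma 7(b).

(b) For $f_i=t_ix_i$, the arithmetic–geometric mean inequality gives

$$\langle\gamma_dh,M(z)\rangle=\gamma_d\prod_it_i\le\frac{\gamma_d}d\sum_i|t_i|^d\le L(z).$$

Thus $\gamma_dh\in\Lambda$ and $\Gamma(h)\ge\gamma_d$.

Let $t$ attain the minimum defining $\gamma_d$. For each $s\in\{\pm1\}^d$ with $\prod_is_i=1$, take the jump $(s_1tx_1,\dots,s_dtx_d)$ with weight $2^{1-d}t^{-d}$. Every nonempty proper product of the signs averages to zero. Hence these jumps satisfy (8), have cost $\gamma_d$, and sum to zero. It follows that $\Gamma(h)=\gamma_d$ and $\Gamma_2(h)=0$, and Theorem 11 applies. ∎
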